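\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Erode}{\textsc{Erode}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\out}{\mathrm{out}}

\title{On the Threshold for Linear Advice in the 2-server Problem on Paths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Gupta, Kamali and L\'opez-Ortiz proved that two servers on a path need
$\Omega(n)$ bits of advice on $n$ requests to achieve a competitive ratio
below $5/4$. We determine, to within $0.06$, how far this constant can be
raised. Let $\omega e^{\omega}=1$. For every ratio below
$3/(3-2\omega)=1.6079\ldots$, we show that $\Omega(n)$ bits are necessary on
all sufficiently long paths. In the other direction, $O(\log n+\log N)$ bits
give ratio $5/3$ on a path with $N$ vertices. The second result comes from a
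randomized algorithm for two servers on the real line which uses no advice and
is $5/3$-competitive against an oblivious adversary. The best ratio previously
known for the line was $1.901$. Our lower bound also holds for randomized
algorithms without advice, where it slightly improves the bound
$1+e^{-1/2}=1.6065\ldots$ of 1997.
\end{abstract}

\section{Introduction}

An online algorithm has to act on each request before it sees the next one.
Its competitive ratio records what this costs in comparison with an optimal
offline algorithm. The advice model refines this measure by asking how many
bits about the input are needed to reach a given ratio. For many problems the
answer changes abruptly at a certain ratio. Above it, very few bits are enough
for the whole input. Below it, the advice has to grow linearly with the input.

Gupta, Kamali and L\'opez-Ortiz \cite{GKL} studied the advice complexity of
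the $k$-server problem on sparse graphs. Their first theorem shows that linear
advice is needed even in the simplest case: with two servers on a path of at
least five vertices, every ratio below $5/4$ requires $\Omega(n)$ bits. We ask
for the best constant in this theorem. Let $c^*$ be the supremum of all $c$
such that, on some path, every deterministic $c$-competitive 2-server
algorithm reads $\Omega(n)$ bits of advice. We prove that
\[
1.6079<c^*\le 5/3 .
\]

\subsection{Preliminaries}

In the 2-server problem, each request is a point of a metric space, and one of
two servers must be brought to it. The cost is the total distance travelled.
Our metric spaces are the real line and paths with $N$ vertices and unit
edges. A path is identified with a set of consecutive integers. The number of
requests is $n$.

An algorithm is \emph{$c$-competitive} if its cost on every sequence $\sigma$
is at most $c\cdot\OPT(\sigma)$ plus a constant, which may depend on the
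metric space and the initial positions. For a randomized algorithm we take the
expected cost on a sequence fixed in advance; that is, the adversary is
oblivious. An algorithm with advice is deterministic and reads bits from a
tape written by an oracle that knows $\sigma$ \cite{BKKK}. Computation time is
not restricted. An algorithm is \emph{lazy} if it only ever moves one server,
directly to the current request. By the triangle inequality, postponing all
other moves makes any algorithm lazy at no extra cost.

We write a configuration as the interval $I=[a,b]$ between the left and the
right server. Let $|I|=b-a$ and $x_+=\max\{x,0\}$. Passing from $I$ to
$I'=[a',b']$ costs $\dist(I,I')=|a-a'|+|b-b'|$. The \emph{outward cost} of
this move is $\out(I,I')=(a-a')_++(b'-b)_+$. Since
\begin{equation}\label{eq:out}
\dist(I,I')=2\,\out(I,I')+|I|-|I'| ,
\end{equation}
the cost of a schedule is twice its outward cost, corrected by the lengths of
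its first and last configurations.

\subsection{Existing Results}

Without advice, the best deterministic ratio for two servers is $2$ on every
space with at least three points \cite{MMS}. With one bit of advice per
request, requests on the line can be served optimally \cite{RR}.

Sublinear advice is closely tied to randomization. B\"ockenhauer et al.\
\cite{BKKK} showed how to replace random bits with a short advice string.
Mikkelsen \cite{Mik} proved a converse: on a finite metric space, $k$-server
algorithms with $o(n)$ bits of advice and randomized algorithms without advice
achieve the same ratios, up to an arbitrarily small additive term. He used
this connection to improve the constant $5/4$ of \cite{GKL} by importing
randomized lower bounds. These are $e/(e-1)\approx1.582$ for the line, due to
Karlin et al.\ \cite{KMMO}, and $1+e^{-1/2}\approx1.6065$, due to Chrobak et
al.\ \cite{CLLR}. To our knowledge the latter is the best published lower
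bound for two servers in any metric space.

Bartal, Chrobak and Larmore \cite{BCL} gave the first randomized 2-server
algorithm for the line with a ratio below $2$, namely $155/78\approx1.987$.
Bang, Bein and Larmore \cite{BBL} reduced the ratio to $1.901$, and we know of
no later improvement.

\subsection{Contribution}

Let $\omega=0.56714\ldots$ be the solution of $\omega e^\omega=1$. We first
show that, for every $c<3/(3-2\omega)$, a $c$-competitive algorithm on a
sufficiently long path needs $\Omega(n)$ bits of advice, and that
randomization alone cannot achieve ratio $c$ there (Theorem~\ref{thm:lower}).
The construction starts with the rent-or-buy sequence of \cite{KMMO} and
continues with requests to the two ends of the path. For one setting of its
parameter it gives exactly the constant of \cite{CLLR}, and we regard it as a
refinement of that bound.

Our main result shows that no construction can do much better. We give a
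randomized $5/3$-competitive algorithm for two servers on the real line
(Theorem~\ref{thm:upper}). It yields a $5/3$-competitive algorithm for paths
with $O(\log n+\log N)$ bits of advice (Corollary~\ref{cor:advice}). The gap
between the known bounds thus shrinks from more than $0.29$ to less than
$0.06$.

As in \cite{BCL,BBL}, the algorithm maintains a distribution over
configurations by a deterministic rule. As in knowledge state algorithms
\cite{BLR}, it is guided by a lower estimate of the offline costs. The new
ingredients are the form of this estimate, which consists of two monotone
profiles, and the rule for sharing the spare server between the two sides of
the last request.

\section{Lower Bounds}

\subsection{A Random Request Sequence}

Consider the path with vertices $-K,\ldots,K$, where $K$ is large. Put
\[
T=\lfloor\omega K\rfloor,\qquad h=\frac1{K+1},\qquad s=(1-h)^T .
\]
The input consists of \emph{rounds}, which use independent random choices.
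Each round has a \emph{home} configuration, either $[0,K]$ or $[-K,0]$. We
describe a round with home $[0,K]$; the other case is its mirror image.

\begin{description}
\item[Stage 1.] Repeat the following step $T$ times. Request $-1$ and then
$0$. Then, with probability $h$, set $z=K$ and jump to Stage 3.
\item[Stage 2.] Request $-K$ and then $0$. Next, repeatedly draw
$z\in\{-K,K\}$ uniformly and request $z$ and then $0$. Stop when the same end
of the path has been requested twice in succession, or after $K$ draws.
\item[Stage 3.] Request the pair $z,0$ a total of $4K$ times. The home of the
next round has its servers at $0$ and $z$.
\end{description}

A round has $O(K)$ requests.

\begin{lemma}\label{lem:online}
A deterministic algorithm without advice pays at least
$2(X_1+\cdots+X_M)-4K$ on $M$ rounds, where $X_i$ is determined by the first
$i$ rounds, $0\le X_i\le O(K^2)$, and
\[
\Ex[X_i\mid\text{the first $i-1$ rounds}]\ge K(1+s)-2 .
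\]
\end{lemma}

\begin{proof}
If the algorithm is never in the next home during Stage 3, then it moves on
each of the $8K$ requests of that stage. Any two configurations are at
distance at most $4K$. In either case, therefore, its cost in Stage 3 is at
least the cost of going to the next home and from there to the configuration
in which it ends the stage. At an extra cost of at most $4K$, we also insert a
visit to the first home at the start. The schedule now splits into one part
per round, each leading from one home to the next. By \eqref{eq:out}, each
part costs twice its outward cost. We let $X_i$ be the sum of the following
charges, which refer to distinct outward crossings of edges in part $i$.

After a step of Stage 1, the configuration is $[0,y]$ with $y\ge0$ or $[-y,0]$
with $y\ge1$. In the first case, unless the jump occurs, the left server must
cross the edge $[-1,0]$ for the next request, and we charge $1$. In the second
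case, if the jump occurs, the right server must go from $0$ to $K$, and we
charge $K$. The expected charge is $1-h=hK$ in both cases. The expected number
of steps is $(1-s)/h$, so Stage 1 contributes $K(1-s)$.

Stage 2 is reached with probability $s$. By the time its first request is
served, the left server has crossed the $K-1$ edges of $[-K,-1]$, and we
charge $K-1$. Before each draw, one side of $0$ contains no server. Fix such a
side, and charge $K$ if it is drawn. The expected number of draws is
$2-2^{1-K}$, so they contribute $K(1-2^{-K})\ge K-1$. The expected total is at
least $K(1-s)+s(2K-2)$. \qed
\end{proof}

\begin{lemma}\label{lem:offline}
The optimal cost of $M$ rounds is at most $2(Y_1+\cdots+Y_M)+4K$, where $Y_i$
depends only on the random choices of round $i$, $0\le Y_i\le O(K^2)$, and
\[
\Ex[Y_i]\le K+1+s(K-2T)/3 .
\]
\end{lemma}

\begin{proof}
We go to the first home and then serve each round from home to home, with
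outward cost $Y_i$. If the jump occurs after step $j$, the left server serves
Stage 1 alone, at outward cost $j$. These cases contribute
\[
\sum_{j=1}^T jh(1-h)^{j-1}=(K+1)(1-s)-Ts
\]
to the expectation.

Otherwise, let $J$ be the length of the alternating run $-K,K,-K,\ldots$ of
requests to the ends in Stage 2. If $J$ is even, the right server stays at
$K$, and the outward cost is $T+KJ/2$. If $J$ is odd, we use the configuration
$[-1,0]$ in Stage 1 and then keep the left server at $-K$. The outward cost is
$K(J+1)/2$. The cost so defined is nondecreasing in $J$. Moreover, $J$ is a
truncation of a variable that equals $j\ge1$ with probability $2^{-j}$. That
variable has mean $2$ and is odd with probability $2/3$. Hence the expected
cost, given that Stage 2 is reached, is at most $(4K+T)/3$. Adding the two
contributions gives the bound. \qed
\end{proof}

\subsection{From Random Sequences to Advice}

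We finish with a concentration argument of the kind used in \cite{Mik}.

\begin{theorem}\label{thm:lower}
For every $c$ with $1\le c<3/(3-2\omega)$ there is an $N_0$ such that the
following holds on every path with at least $N_0$ vertices. Every
deterministic $c$-competitive 2-server algorithm reads $\Omega(n)$ bits of
advice, and no randomized algorithm without advice is $c$-competitive. The
last statement also holds on the real line.
\end{theorem}

\begin{proof}
As $K\to\infty$ we have $s\to e^{-\omega}=\omega$. The ratio of the bounds in
Lemmas \ref{lem:online} and \ref{lem:offline} therefore tends to
\[
\frac{1+\omega}{1+\omega(1-2\omega)/3}=\frac{3}{3-2\omega}.
\]
Fix $K$ so large that $X_i-cY_i$ has conditional expectation at least $2$. By
Azuma's inequality there is a $\kappa>0$, depending only on $K$ and $c$, such
that every deterministic algorithm without advice satisfies
\[
\Pr\Big[\sum_{i=1}^M(X_i-cY_i)\le M\Big]\le 2^{-\kappa M}.
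\]
Given $n$, take $M=\Theta(n/K)$ rounds and pad the input to length $n$ by
repeating its last request. An algorithm that reads at most $b$ bits on such
inputs chooses among $2^b$ algorithms without advice. If $b<\kappa M$, there
is an input on which all of them pay at least $c\cdot\OPT+2M-O(K)$. For large
$n$ this contradicts $c$-competitiveness. For a randomized algorithm, the same
contradiction follows by taking expectations in the two lemmas.

On a longer path we project the servers onto $[-K,K]$, which does not increase
the cost. On the real line we start the servers at $0$ and $K$ and make the
algorithm lazy, so that it stays on the path. \qed
\end{proof}

With $T=\lfloor K/2\rfloor$, the same calculation gives $1+e^{-1/2}$.

\section{Upper Bounds}

\subsection{A Randomized Algorithm for the Line}

A \emph{profile} is a nonincreasing, right-continuous step function
$f\colon[0,\infty)\to[0,1]$ with finitely many steps and bounded support. We
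write $f[z]=\int_0^z f$ and call $\int f$ the \emph{mass} of $f$. Integrals
without limits are over $[0,\infty)$. The \emph{erosion} of $f$ by $m\ge0$ is
\[
f\ominus m=\min\{f,\eta\},\quad
\text{where $\eta\ge0$ is the least number with }\int(f-\eta)_+\le m .
\]
It removes mass $m$ from the top of $f$, or all of $f$ if its mass is smaller.

Our algorithm, \Erode, stores the last request $r$, two profiles $L$ and $R$,
and a number $p\in[0,1]$. Informally, $R(z)$ is the discount at which an
offline algorithm could now have the point $r+z$ between its servers, and
$L(z)$ is the discount for $r-z$. Lemma~\ref{lem:estimate} makes this precise.
\Erode\ would like to keep a point of discount $\theta$ between its servers
with a certain probability $q(\theta)$. But one server is at $r$, and the
other can be on only one side of it. The right side gets the spare server with
probability $p$, and the left side with probability $1-p$.

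For $\theta,p\in[0,1]$ define
\begin{align*}
G(\theta)&=\tfrac13\theta+\tfrac12\big(\theta-\tfrac15\big)_+^2
 +\tfrac34\big(\theta-\tfrac{13}{15}\big)_+^2,
&q(\theta)&=\tfrac53\theta-G(\theta),\\
\varphi_p(\theta)&=\min\{G(\theta),(\theta-\theta_p)_+\},
&\theta_p&=\max\{\tfrac34p,\;p-\tfrac2{15}\}.
\end{align*}
The function $G$ is convex, with $G(0)=0$, $G(1)=\frac23$ and
\[
G'(\theta)=\max\{\tfrac13,\;\theta+\tfrac2{15},\;\tfrac52\theta-\tfrac76\}
\le\tfrac43 .
\]
Thus $q$ is concave and increasing, with $q(0)=0$ and $q(1)=1$. In particular,
$q(\theta)\ge\theta$.

\Erode\ draws a single uniform number $\tau\in(0,1)$ at the start. With
$|\cdot|$ denoting length, its configuration in state $(r,L,R,p)$ is
\begin{align*}
&\big[\,r,\;r+|\{z: q(R(z))>\tau\}|\,\big]&&\text{if }\tau<p,\\
&\big[\,r-|\{z: q(L(z))>1-\tau\}|,\;r\,\big]&&\text{otherwise.}
\end{align*}
For an initial configuration $I_0$, let $r$ be its left end, let $p=1$ and
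$L=0$, and let $R$ be $1$ on $[0,|I_0|)$ and $0$ elsewhere.

A request to $r$ changes nothing. A request to $r'=r+\delta$ with $\delta>0$
changes the state to $(r',L',R',p')$ as follows.
\begin{enumerate}
\item Put $m=R[\delta]$ and $R'(z)=R(z+\delta)$.
\item Put $\tilde L=L\ominus m$. Let $L'(z)=1$ for $z<\delta$, and
$L'(z)=\tilde L(z-\delta)$ for $z\ge\delta$.
\item Call the move \emph{short} if $q(\tilde L(0))>1-p$ and $R'(0)>\theta_p$,
and \emph{long} otherwise. After a short move, $p'=p$. After a long move, $p'$
is the largest number in $[0,p]$ such that
\begin{equation}\label{eq:rule}
p'\delta\le\int\varphi_{p'}(R') .
\end{equation}
\end{enumerate}
Both sides of \eqref{eq:rule} are continuous in $p'$, and $p'=0$ satisfies it.
So $p'$ exists, and equality holds if $p'<p$. A request to the left of $r$ is
handled symmetrically, with $L$ and $R$ exchanged and $1-p$ in the role of
$p$. All proofs below are given for requests to the right. Note that the state
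does not depend on $\tau$.

Let $P$ be the sum of $\delta-m$ over all moves so far. It bounds the offline
cost in the following sense.

\begin{lemma}\label{lem:estimate}
Consider any schedule that starts in $I_0$ and serves the requests so far. If
it ends in $[r,r+y]$, its outward cost is at least $P+y-R[y]$. If it ends in
$[r-y,r]$, its outward cost is at least $P+y-L[y]$.
\end{lemma}

\begin{proof}
The claim holds initially. For the induction step, note that $y-R[y]$ and
$y-L[y]$ are nondecreasing, $1$-Lipschitz, and zero at $y=0$. Hence a schedule
whose right server is at $r+\delta+y$ after the new request has outward cost
at least
\[
P+(\delta+y)-R[\delta+y]=P'+y-R'[y],\qquad\text{where }P'=P+\delta-m .
\]
This settles the configurations $[r',r'+y]$. Taking $y=0$ also settles
$[r'-x,r']$ for $x\le\delta$, since then $L'[x]=x$.

It remains to consider $[r-z,r']$ with $z>0$, for which we need the bound
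$P'+z-\tilde L[z]$. If the previous configuration had its left server at $r$,
that server now pays an additional $z$, for a total of at least $P'+z$. If it
had its right server at $r$, the total is at least $P+\delta+z-L[z]$. This is
enough, because $\tilde L[z]\ge L[z]-m$. \qed
\end{proof}

\subsection{Five Inequalities}

The analysis uses a slightly larger version $\psi_p$ of $\varphi_p$. Let
\[
\lambda_p=\tfrac43\big(\tfrac{17}{15}-\max\{p,\tfrac23\}\big),\qquad
\chi_p(\theta)=G(\theta)+\lambda_p\theta-\tfrac23 .
\]
Put $\psi_p=\max\{\varphi_p,\chi_p\}$ for $p\ge\frac12$, and
$\psi_p=\varphi_p$ for $p<\frac12$. The next lemma collects the numerical
facts behind the choice of these functions. Only its statement is needed in
Section~\ref{sec:analysis}.

\begin{lemma}\label{lem:ineq}
The following hold for all $p,\theta\in[0,1]$.
\begin{enumerate}
\item[(a)] $\varphi_p(\theta)\le\psi_p(\theta)\le
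\min\{G(\theta),\frac43(\theta-\theta_p)_+\}$.
\item[(b)] If $p>0$, then
$G(\theta)-G\big((\theta-\psi_p(\theta)/p)_+\big)\ge\psi_p(\theta)$.
\item[(c)] $\psi_p(\theta)-G(\theta)-\psi_p(1)\,\theta$ is nonincreasing in
$\theta$.
\item[(d)] $p\,(q(\theta)-p)\le\psi_{1-p}(1)\,\varphi_p(\theta)$.
\item[(e)] If $t\in[0,1]$, $\gamma=G'(t)$ and $\beta=G(1)-G(t)-\gamma(1-t)$,
then $p\,(q(\theta)-p-\gamma\theta)\le\beta\,\varphi_p(\theta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $w=(\theta-\frac15)_+$. Then
\begin{equation}\label{eq:basic}
G(\theta)\ge\tfrac13\theta+\tfrac12w^2,\qquad
q(\theta)\le\tfrac43\theta-\tfrac12w^2 .
\end{equation}
Since $\theta\le\frac15+w$, it follows that for every $y\ge0$
\begin{equation}\label{eq:tangent}
q(\theta)\le(\tfrac43-y)\theta+\tfrac15y+\tfrac12y^2 .
\end{equation}
The cases $y=0$ and $y=\frac13$ give
$q(\theta)\le\ell(\theta):=\min\{\frac43\theta,\theta+\frac2{15}\}$. Note that
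$\ell(\theta_p)=p$.

\smallskip\noindent\emph{(a)}
Only $\chi_p$ with $p\ge\frac12$ needs attention. As
$\lambda_p\le\frac{28}{45}<\frac23$, we have $\chi_p\le G$. Let
$a=\max\{p,\frac23\}-\frac2{15}$, so that $a\ge\theta_p$ and
$a\in[\frac8{15},\frac{13}{15}]$. With $x=1-a$ we have $\chi_p(1)=\frac43x$
and
\[
-\chi_p(a)=\big(\tfrac{17}{15}x-\tfrac12x^2+\tfrac1{75}\big)-\tfrac43x(1-x)
=\tfrac56x^2-\tfrac15x+\tfrac1{75}>0 ,
\]
since the discriminant is negative. As $\chi_p$ is convex and increasing,
\begin{equation}\label{eq:chi}
\chi_p(\theta)\le\tfrac43(\theta-a)_+\le\tfrac43(\theta-\theta_p)_+ .
\end{equation}

\smallskip\noindent\emph{(b)}
Let $\theta'=\theta-\psi_p(\theta)/p$. By (a) we may assume
$0<\theta'<\theta$. We must show that the mean of $G'$ on $[\theta',\theta]$
is at least $p$. This is clear for $p\le\frac13$. Put $b=p-\frac2{15}$.

Let $p\ge\frac12$. Then $\psi_p(\theta)\le2p(\theta-b)_+$. For $\varphi_p$
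this is immediate. For $\chi_p$ it follows from \eqref{eq:chi}, from $a\ge b$,
and from $\lambda_p\le2p(1-b)$. The last inequality is clear for
$p\ge\frac23$, and on $[\frac12,\frac23]$ it follows by concavity from the two
endpoints. So the midpoint of $[\theta',\theta]$ is at least $b$, and the
bound $G'(x)\ge x+\frac2{15}$ gives the claim.

Let $\frac13<p<\frac12$. Put $u=\theta-b>0$, $u'=b-\theta'$, $g=p-\frac13$ and
$\nu=(1-p)/p>1$. We have $G'(x)-p\ge\max\{x-b,-g\}$, which settles the case
$u'\le u$. From $\psi_p(\theta)\le\theta-\frac34p$ we get
\[
u'\le\nu u-\frac{2/15-p/4}{p}\le\nu u-\tfrac12g(\nu^2-1).
\]
The second step is equivalent to $\frac32p^2-\frac75p+\frac13\ge0$, which
holds as the discriminant is negative. If $u'>u$, the display implies
$u>\frac12g(\nu+1)>g$. Therefore
\[
\int_{\theta'}^{\theta}(G'-p)\ge\tfrac12u^2-gu'+\tfrac12g^2
\ge\tfrac12(u-g\nu)^2\ge0 .
\]

\smallskip\noindent\emph{(c)}
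The property survives minima and maxima, so we check it with each of $G$,
$\chi_p$ and $(\theta-\theta_p)_+$ in place of the first term. For $G$ it is
trivial. For $\chi_p$, with $p\ge\frac12$, it follows from
$\lambda_p\le\psi_p(1)$. For $\theta>\theta_p$ we have
$G'(\theta)\ge\max\{\frac13,\theta_p\}=1-\varphi_p(1)\ge1-\psi_p(1)$, which
handles the third function.

\smallskip\noindent\emph{(d)}
Let $\Lambda=\psi_{1-p}(1)$. Then
\[
\Lambda\ge\Lambda_0:=\tfrac43\big(\min\{p,\tfrac13\}+\tfrac2{15}\big)
\qquad\text{and}\qquad\Lambda\ge\min\{p,\tfrac23\}.
\]
For the first bound use $\chi_{1-p}(1)=\Lambda_0$ if $p\le\frac12$, and
$\varphi_{1-p}(1)\ge\frac58>\frac{28}{45}$ otherwise. The second bound follows
from $\theta_{1-p}\le1-p$.

We first show $p(q-p)\le\Lambda_0G$. Let $p\le\frac13$, and put $x=15p-1$ and
$Y=(4p-\Lambda_0)/3=8x/135$. By \eqref{eq:basic} it suffices to prove
$Y\theta-\frac12(p+\Lambda_0)w^2\le p^2$. This is clear if $x\le0$. Otherwise
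the left side is at most
\[
\frac Y5+\frac{Y^2}{2(p+\Lambda_0)}
=\frac1{225}\Big(\frac{8x}3+\frac{160x^2}{9(7x+15)}\Big).
\]
This is at most $p^2=(x+1)^2/225$, because
\[
9(7x+15)\big(x^2-\tfrac23x+1\big)-160x^2=(x-1)^2(63x+59)+28x+76>0 .
\]
For $p\ge\frac13$ it suffices to prove $q^2/4\le\frac{28}{45}G$. From
$q\le\ell$ we get $G\ge q/4$ and $G\ge\frac23q-\frac29$. The first bound
covers $q\le\frac{28}{45}$. The second covers $q=\frac{28}{45}$ and $q=1$, and
by convexity of $q^2$ all values in between.

Next we show $p(q-p)\le\Lambda(\theta-\theta_p)_+$. It suffices to find
$\mu\ge0$ with $p\mu\le\Lambda$ and $q(\theta)-p\le\mu(\theta-\theta_p)$. For
$p\le\frac7{15}$ take $\mu=\frac43$, and for $\frac8{15}\le p\le\frac23$ take
$\mu=1$; in both cases use $q\le\ell$. For $\frac7{15}\le p\le\frac8{15}$ take
$\mu=\frac76$, and use \eqref{eq:tangent} with $y=\frac16$ together with
$\frac{17}{360}\le\frac p8$. For $p\ge\frac23$ take $\mu=\frac2{3p}=:1-z$, so
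that $p\ge\frac23(1+z)$. Then \eqref{eq:tangent} with $y=\frac13+z$ suffices,
since
\[
\tfrac15y+\tfrac12y^2=\tfrac{11}{90}+\tfrac8{15}z+\tfrac12z^2
\le\tfrac2{15}+\tfrac8{15}z+\tfrac23z^2\le p-\mu\theta_p .
\]

\smallskip\noindent\emph{(e)}
Let $y=\frac43-\gamma\in[0,1]$. Integrating $G'-\gamma$ over $[t,1]$ gives
\[
\beta=\tfrac15y^2\ \text{ if }y\le\tfrac13,\qquad
\beta=\tfrac12(y-\tfrac15)^2+\tfrac1{75}\ \text{ if }y\ge\tfrac13 .
\]
In both cases $\beta\ge\frac15y^2$ and $\beta\ge\frac12(y-\frac15)_+^2$.

We first prove the bound $\beta G(\theta)$. Since $p(A-p)\le A_+^2/4$ for all
$A$, it suffices by \eqref{eq:basic} to show
$y\theta-\frac12w^2\le2\sqrt{\beta G(\theta)}$. The case $y<\frac13$ follows
from the case $y=\frac13$ on multiplying by $3y$. For $y\ge\frac13$, the
Cauchy--Schwarz inequality gives
\[
y\theta-\tfrac12w^2\le(y-\tfrac15)\theta+(\tfrac15\theta-\tfrac12w^2)_+
\le\sqrt{\beta}\,\sqrt{2\theta^2+75(\tfrac15\theta-\tfrac12w^2)_+^2}\,.
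\]
We claim that the last radicand is at most $\frac43\theta+2w^2\le4G(\theta)$.
For $\theta\le\frac15$ it equals $5\theta^2$, and the claim is clear.
Otherwise write $\theta=(2+x)/5$ with $x\ge-1$. The claim becomes
$9(3-x^2)_+^2\le88+32x$, which is obvious for $x\ge0$. For $-1\le x\le0$ the
left side is at most $81-45x^2$, and $45x^2+32x+7$ has negative discriminant.

It remains to show
$p(\ell(\theta)-p-\gamma\theta)\le\beta(\theta-\theta_p)_+$. For
$\theta\le\theta_p$ the left side is not positive. By piecewise linearity we
need only check $\theta=1$, and also $\theta=\frac25$ when
$\theta_p=\frac34p<\frac25$. At $\theta=1$ put $Z=y-\frac15\le\frac45$. We may
assume $Z>0$, and it suffices that
\[
p(Z-p)\le\tfrac12Z^2(1-p).
\]
At $\theta=\frac25$ it suffices that
\[
p(\tfrac25y-p)\le\tfrac15y^2(\tfrac25-\tfrac34p).
\]
These are quadratic inequalities in $p$. Their discriminants are
$Z^2\big((1+\frac12Z)^2-2\big)$ and
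$y^2\big((\frac25+\frac3{20}y)^2-\frac8{25}\big)$, and neither is positive.
\qed
\end{proof}

\subsection{The Competitive Ratio}\label{sec:analysis}

For a profile $f$ define
\[
E_f(m)=\int\big(G(f)-G(f\ominus m)\big),\quad
D_p(f)=\int(q(f)-p)_+,\quad
\Psi_p(f)=\int\psi_p(f).
\]
We view $\int G(f)$ as credit stored in $f$, so that $E_f(m)$ is the credit
released by erosion. The \emph{deficit} $D_p(f)$ is the coverage that a side
loses by getting the spare server only with probability $p$.

\begin{lemma}\label{lem:erosion}
Let $f$ be a profile, let $m,x\ge0$, and let $p\in[0,1]$.
\begin{enumerate}
\item[(i)] $E_f(m)$ is the maximum of $\int(G(f)-G(g))$ over all measurable
$g$ with $0\le g\le f$ and $\int(f-g)\le m$.
\item[(ii)] $E_f$ is concave and nondecreasing. Its slope is at least
$\frac13$ on $[0,\int f]$.
\item[(iii)] $E_{f\ominus m}(x)=E_f(m+x)-E_f(m)$.
\item[(iv)] $E_f(m)\ge\min\{pm,\Psi_p(f)\}$.
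\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) is trivial if $m\ge\int f$. Otherwise let
$\tilde f=f\ominus m=\min\{f,\eta\}$. By convexity,
$G(g)-G(\tilde f)\ge G'(\tilde f)(g-\tilde f)\ge G'(\eta)(g-\tilde f)$, where
the second step uses that $g\le\tilde f$ wherever $\tilde f<\eta$. The right
side has a nonnegative integral, which proves (i). Part (ii) follows from (i),
the convexity of $G$, and $G'\ge\frac13$. Part (iii) holds because
$(f\ominus m)\ominus x=f\ominus(m+x)$. For (iv) assume $p>0$, and apply (i) to
$g=(f-\psi_p(f)/p)_+$. By Lemma~\ref{lem:ineq}(b) this gives
$E_f(\Psi_p(f)/p)\ge\Psi_p(f)$. Now use (ii) and $E_f(0)=0$. \qed
\end{proof}

For two profiles $f$ and $g$, put
\begin{align*}
W_p(f,g)&=\sup_{z\ge0}\Big\{\int_0^z(q(f)-p)-E_g(f[z])\Big\},\\
U_p(f,g)&=D_p(f)-\Psi_{1-p}(g).
\end{align*}
Write $\bar p=1-p$. The potential of a state is
\begin{gather*}
\Phi=\int G(L)+\int G(R)+v,\\
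v=\max\{W_p(R,L),\,U_p(R,L),\,W_{\bar p}(L,R),\,U_{\bar p}(L,R)\}.
\end{gather*}
Taking $z=0$ shows that $v\ge0$. The reserve $v$ has two purposes. When a
request passes over a deficit, the terms $W$ ensure that the reserve and the
erosion of the other side pay for it. When $p$ changes, the spare server may
have to return to points that it had given up, and the terms $U$ ensure that
this can be paid for too.

\begin{lemma}\label{lem:step}
In every move, the expected outward cost of \Erode\ plus the increase of
$\Phi$ is at most $\frac53(\delta-m)$.
\end{lemma}

\begin{proof}
Write $\bar p'=1-p'$, and put
\[
\Delta=E_L(m),\qquad d=\int_0^\delta(q(R)-p)_+,\qquad
\rho=D_{\bar p}(\tilde L)-D_{\bar p'}(\tilde L).
\]
The right server moves outward only if it is to the left of $r'$, and then it
moves exactly to $r'$. Its expected outward cost is
\[
\int_0^\delta\big(1-\min\{p,q(R)\}\big)=\delta-\int_0^\delta q(R)+d .
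\]
Since $\tilde L\le L$, the left server moves outward only if $p'\le\tau<p$. It
then travels $|\{z:q(\tilde L(z))>1-\tau\}|$, so its expected outward cost is
$\rho$. The two integrals in $\Phi$ increase in total by
$\frac23\delta-\Delta-\int_0^\delta G(R)$. As
$q(\theta)+G(\theta)=\frac53\theta$, these three quantities add up to
$\frac53(\delta-m)+d+\rho-\Delta$. It remains to show that each of the four
terms of the new reserve is at most
\[
v^\circ=v+\Delta-d-\rho .
\]

We begin with two observations. Since $R$ is nonincreasing,
$d=\int_0^z(q(R)-p)$ for some $z\le\delta$. Hence $W_p(R,L)\le v$ gives
\begin{equation}\label{eq:d}
d\le v+\Delta .
\end{equation}
Next, suppose that $q(\tilde L(0))>\bar p$. Then $\tilde L\neq0$, so the
erosion removes mass exactly $m$, and $\int(q(L)-q(\tilde L))=\frac53m-\Delta$.
Wherever $L$ and $\tilde L$ differ we have $q(\tilde L)>\bar p$. Together with
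$U_{\bar p}(L,R)\le v$, this gives
\begin{equation}\label{eq:old}
D_{\bar p}(\tilde L)=D_{\bar p}(L)-\tfrac53m+\Delta
\le v+\Delta+\Psi_p(R)-\tfrac53m .
\end{equation}

\smallskip\noindent\emph{The left side after a long move.}
We claim that $D_{\bar p}(\tilde L)\le v+\Delta-d$. If
$q(\tilde L(0))\le\bar p$, this deficit is zero and \eqref{eq:d} applies.
Otherwise $R'(0)\le\theta_p$. Then Lemma~\ref{lem:ineq}(a) gives
$\Psi_p(R)+d\le\int_0^\delta(G(R)+q(R))=\frac53m$, and \eqref{eq:old} applies.
The claim says that
\[
0\le D_{\bar p'}(\tilde L)\le v^\circ .
\]
By \eqref{eq:rule} we have $\Psi_{p'}(R')\ge p'\delta$, so
\[
U_{\bar p'}(L',R')=p'\delta+D_{\bar p'}(\tilde L)-\Psi_{p'}(R')\le v^\circ .
\]
For every $z$ we have
$\int_0^z(q(L')-\bar p')\le p'\min\{z,\delta\}+D_{\bar p'}(\tilde L)$, while
$E_{R'}(L'[z])\ge p'\min\{z,\delta\}$ by Lemma~\ref{lem:erosion}(iv). Hence
$W_{\bar p'}(L',R')\le v^\circ$ as well.

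\smallskip\noindent\emph{The left side after a short move.}
Here $p'=p$ and $\rho=0$, so $v^\circ\ge0$ by \eqref{eq:d}. On $[0,\delta]$ we
have $R>\theta_p\ge\frac34p$. Lemma~\ref{lem:ineq}(a) therefore gives
$\max\{p,q(R)\}+\psi_p(R)\le\frac53R$ on this interval. Integrating, we obtain
$p\delta+d+\Psi_p(R)-\Psi_p(R')\le\frac53m$. With \eqref{eq:old} this yields
\begin{equation}\label{eq:U}
U_{\bar p}(L',R')=p\delta+D_{\bar p}(\tilde L)-\Psi_p(R')\le v^\circ .
\end{equation}

We must also show that $F(z)=\int_0^z(q(L')-\bar p)-E_{R'}(L'[z])$ is at most
$v^\circ$. For $z\le\delta$, Lemma~\ref{lem:erosion}(iv) gives
$F(z)\le(p\delta-\Psi_p(R'))_+$, and \eqref{eq:U} applies. Let $[0,z_0)$ be
the set on which $\tilde L<L$. The profile $\tilde L$ is constant there, so
$F$ is convex on $[\delta,\delta+z_0]$. We may thus assume $z=\delta+y$ with
$y\ge z_0$. Put $x=L[y]$ and $x'=L'[z]=x+\delta-m$. If $x'\ge\int R'$, then
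$E_{R'}(x')=\int G(R')\ge\Psi_p(R')$, and \eqref{eq:U} applies again.

So let $x'<\int R'$. The erosion $R\ominus x$ removes some mass $x_1$ on
$[0,\delta)$ and some mass $x_2$ elsewhere, with $x_1+x_2\le x\le x'$. Since
$G'\ge\frac13$, the first part releases at most
$\int_0^\delta G(R)-\frac13(m-x_1)$. By Lemma~\ref{lem:erosion}(i) and (ii),
the second releases at most $E_{R'}(x')-\frac13(x'-x_2)$. Hence
\[
E_R(x)\le\int_0^\delta G(R)+E_{R'}(x')-\tfrac13\delta .
\]
Using $W_{\bar p}(L,R)\le v$, we conclude that
\begin{align*}
F(z)&=p\delta+\int_0^y(q(L)-\bar p)-\tfrac53m+\Delta-E_{R'}(x')\\
&\le v+\Delta+p\delta-\tfrac53m+E_R(x)-E_{R'}(x')\\
&\le v+\Delta+\int_0^\delta\big(p-q(R)-\tfrac13\big).
\end{align*}
On $[0,\delta]$ we have $q(R)\ge R>\frac34p$, so $p-q(R)\le\frac14$. The last
integrand is therefore at most $-(q(R)-p)_+$, and $F(z)\le v^\circ$.

\smallskip\noindent\emph{The right side when $p'=p$.}
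Again $\rho=0$. By Lemma~\ref{lem:ineq}(c),
$\Psi_{\bar p}(L)-\Psi_{\bar p}(\tilde L)\le\Delta+\psi_{\bar p}(1)\,m$. As
$m\le\delta$, this gives $\Psi_{\bar p}(L')\ge\Psi_{\bar p}(L)-\Delta$. Since
$D_p(R')=D_p(R)-d$, we get $U_p(R',L')\le v^\circ$.

If $q(R'(0))\le p$, then $W_p(R',L')=0\le v^\circ$. Otherwise
$d=\int_0^\delta(q(R)-p)$. By Lemma~\ref{lem:erosion}(i) and (iii), for every
$z$,
\[
E_{L'}(R'[z])\ge E_{\tilde L}(R'[z])=E_L(R[\delta+z])-\Delta .
\]
Hence $W_p(R',L')\le W_p(R,L)-d+\Delta\le v^\circ$.

\smallskip\noindent\emph{The right side when $p'<p$.}
We have seen that $v^\circ\ge0$, so it suffices to show that both terms are at
most $0$. Equality holds in \eqref{eq:rule}. If $p'=0$, this forces $R'=0$,
and we are done. Otherwise, Lemma~\ref{lem:ineq}(d) gives
\[
D_{p'}(R')\le\frac{\psi_{\bar p'}(1)}{p'}\int\varphi_{p'}(R')
=\psi_{\bar p'}(1)\,\delta\le\Psi_{\bar p'}(L'),
\]
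so $U_{p'}(R',L')\le0$. Now fix $z$ and let $x=R'[z]$. If $x\le\delta$, then
Lemma~\ref{lem:ineq}(e) with $t=1-x/\delta$ gives
\[
\int_0^z(q(R')-p')\le\gamma x+\beta\delta=\delta\,(G(1)-G(t))\le E_{L'}(x).
\]
The last step is Lemma~\ref{lem:erosion}(i), applied by lowering $L'$ from $1$
to $t$ on $[0,\delta)$. If $x>\delta$, the same integral is at most
$D_{p'}(R')\le\delta\,G(1)\le E_{L'}(x)$. Thus $W_{p'}(R',L')\le0$. \qed
\end{proof}

Lemmas \ref{lem:estimate} and \ref{lem:step} now yield the main result.

\begin{theorem}\label{thm:upper}
For two servers on the real line with initial configuration $I_0$, the
expected cost of \Erode\ on every fixed request sequence $\sigma$ is at most
$\frac53\,\OPT(\sigma)+\frac23|I_0|$.
\end{theorem}

\begin{proof}
Initially $v=0$ and $\Phi=\frac23|I_0|$. From now on let $L,R,p,P,v,\Phi$
refer to the final state, and let $A$ be the expected length of the final
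configuration of \Erode. By Lemma~\ref{lem:step} and \eqref{eq:out}, the
expected cost is at most
\[
\tfrac{10}3P+\tfrac73|I_0|-2\Phi-A .
\]
By symmetry, suppose that an optimal schedule ends in $[r,r+y]$. By
Lemma~\ref{lem:estimate} and \eqref{eq:out},
$\OPT(\sigma)\ge2P+|I_0|-\int_0^y(2R-1)$. It is therefore enough to prove
$\frac53\int_0^y(2R-1)\le2\Phi+A$.

We have $\frac53(2\theta-1)\le2G(\theta)+q(\theta)$, because $q\le1$. Moreover,
\[
\int q(R)=\int\min\{q(R),p\}+D_p(R)\le A+v+\Psi_{\bar p}(L)
\le A+v+\int G(L).
\]
Adding $2\int G(R)$ to the right side gives at most $2\Phi+A$. \qed
\end{proof}

\subsection{Paths with Logarithmic Advice}

The random number $\tau$ can be replaced with advice by the sampling argument
of B\"ockenhauer et al.\ \cite{BKKK}.

\begin{corollary}\label{cor:advice}
On a path with $N$ vertices there is a deterministic $5/3$-competitive
2-server algorithm that reads $O(\log n+\log N)$ bits of advice on sequences
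of length $n$. In particular, $3/(3-2\omega)\le c^*\le5/3$.
\end{corollary}

\begin{proof}
Fix the initial configuration. The lazy version of \Erode\ stays on the
vertices of the path and pays at most $nN$. By Markov's inequality, on any
fixed sequence its cost is below its expected cost plus $1$ with probability
at least $1/(nN+1)$. There are $N^n$ sequences of length $n$. By a union
bound, some list of $O(n^2N\log N)$ values of $\tau$ contains such a good
value for each of them. Fix one such list for every $n$. The advice consists
of a self-delimiting encoding of $n$ and an index into the list. The bounds on
$c^*$ follow from this algorithm and Theorem~\ref{thm:lower}. \qed
\end{proof}

\section*{Concluding Remarks}

The constant $5/4$ in the theorem of Gupta, Kamali and L\'opez-Ortiz can be
raised to $1.6079$ on long paths, and on no path can it be raised beyond
$5/3$. The same two numbers enclose the randomized competitive ratio of two
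servers on the line. The exact value remains open. We chose $G$ so that
Lemma~\ref{lem:ineq} can be checked by hand, and we do not claim that this
choice is the best possible. The argument relies on there being a single spare
server, and it does not cover three or more servers.

\end{document}
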